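# Discrete Causal Models with Latent Confounding: The Pair Condition Without a Parametric Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Under latent confounding, experiments on a few variables at a time need not determine the effects of larger interventions. Hyttinen et al. (2011) showed that they do for noisy-OR models, provided that the experiments satisfy the *pair condition* known from linear models. We show that the parametric form can be dropped. Let each of $n$ observed variables take $m$ values and depend, through arbitrary nondegenerate probability tables, on its parents and on a disturbance with $r$ states. The disturbances may be mutually dependent. If $r\le m$ and $n$ is large enough, then passive data and any set of experiments of bounded size satisfying the pair condition identify the graph and all interventional distributions. This holds for all such tables and almost every disturbance distribution. The threshold $r=m$ is sharp: with one more state, exponentially many experiments can be required. For binary variables and single-variable experiments we give an explicit algorithm that works for every $n$.

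## 1 INTRODUCTION

One reason to learn a causal model is to predict the outcome of interventions that have never been tried. Often we can randomize one or two variables at a time, but would like to know what happens when many are set together.

Latent confounding can make this impossible. Let $X_1,\dots,X_{n-1}$ be copies of hidden fair coins. In one model $X_n$ is always 0. In another, $X_n=1$ exactly when all the coins show 1 and all the other observed variables are 0. Only an experiment on all of $X_1,\dots,X_{n-1}$ tells the two apart. Eberhardt (2013) discusses such underdetermination, and Lee et al. (2019) characterize what can be inferred from a given graph without further assumptions.

The usual remedy is to restrict the form of the mechanisms. A set of experiments satisfies the *pair condition* if, for all $i\ne j$, one of them intervenes on $X_i$ and not on $X_j$. Together with passive data, this condition identifies linear models with correlated disturbances (Hyttinen et al., 2012). Hyttinen et al. (2011) proved the same for binary noisy-OR models with arbitrarily dependent binary disturbances. They gave a counterexample for general probability tables and left interacting causes as an open problem. Later results on predicting joint interventions from single ones assume additive Gaussian noise (Saengkyongam and Silva, 2020) or an additive outcome mechanism (Kekić et al., 2025). Without such assumptions, Hou et al. (2026) recover an ancestral graph from single-variable experiments, but this does not determine joint effects.

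Other work restricts the latent variables. Kuroki and Pearl (2014), Allman et al. (2015) and Gordon et al. (2023) treat a hidden confounder with few states, relying on missing edges among the observed variables. Nasr-Esfahany et al. (2023) treat mechanisms that are invertible in their noise, when confounding is absent or an instrument or adjustment set is available.

Here we keep the representation of confounding used by Hyttinen et al. (2011) and remove the noisy-OR assumption. The graph is unknown and may be complete, causes may interact freely, and all variables are confounded with each other. What decides the power of small experiments turns out to be whether a disturbance has more states than the variable it disturbs. Section 2 defines the model. Section 3 shows that, if it does not, the pair condition generically identifies all sufficiently large models. Section 4 gives a quantitative bound and an algorithm for single-variable experiments. Section 5 shows that one additional state can make exponentially many experiments necessary.

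## 2 DISCRETE MODEL WITH LATENT CONFOUNDING

Write $[n]=\{1,\dots,n\}$ and let $m,r\ge2$.

**Definition 1** *A* discrete model with latent confounding *has observed variables $X_1,\dots,X_n\in[m]$ and disturbances $E_1,\dots,E_n\in[r]$. The disturbances are drawn from a joint distribution $p$. Then, following some causal order, each $X_j$ is drawn from a distribution that depends only on $E_j$ and the earlier observed variables. The graph has an edge $X_i\to X_j$ if this distribution varies with $X_i$.*

Number the variables in a causal order and arrange their values in a tree. A *node* $v\in[m]^{i-1}$ has *level* $i$, *height* $n+1-i$, and children $va$ for $a\in[m]$. The leaves are the configurations $x\in[m]^n$. An inner node of level $i$ carries the $m\times r$ *table*

$$K(v)=\big(P(X_i=a\mid X_{<i}=v,\,E_i=e)\big)_{a,e},$$

with rows $K_a(v)$. Its columns sum to one, so its rows add up to the all-ones row $\mathbf 1$.

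An *experiment* is a set $I\subseteq[n]$ of randomized variables, and $I=\emptyset$ is passive observation. Let $P_I(x)$ be the probability that the other variables take their values in $x$ when $X_I$ is set to $x_I$. Viewing $p$ as a tensor with $n$ indices,

$$P_I(x)=(\psi_1\otimes\dots\otimes\psi_n)\,p,\qquad 
\psi_j=\begin{cases}\mathbf 1& j\in I,\\ K_{x_j}(x_{<j})& j\notin I.\end{cases}\tag{1}$$

For a node $v$ of level $i$ we write $f_{I,v}=\psi_1\otimes\dots\otimes\psi_{i-1}$.

**Definition 2** *For $r\le m$, a table is* regular *if any $r$ of the vectors $K_1(v),\dots,K_m(v),\mathbf 1$ are linearly independent.*

For $r=m$ this means that the table is invertible. In the binary case it means only that the disturbance has some effect, whatever the values of the parents. Noisy-OR tables with link probabilities below one are regular, also when negative causes and interaction terms are added. If the tables are regular, no row is proportional to $\mathbf 1$. Hence, for fixed $v$ of level $i$, the vectors $f_{I,v}$ with $I\subseteq[i-1]$ are linearly independent.

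The disturbances can be recovered at best up to a change of coordinates. We call $(K,p)$ and $(K',p')$ *equivalent* if they have a common causal order and there are invertible $r\times r$ matrices $\gamma_j$ with unit column sums such that

$$K(v)=K'(v)\gamma_j\ \text{ for all $v$ of level $j$},\qquad p'=(\gamma_1\otimes\dots\otimes\gamma_n)\,p.\tag{2}$$

Equivalent models have the same graph and, by (1), the same distribution in every experiment. A model is *identified* by a set of experiments $\mathcal D$ if every model of Definition 1 that agrees with it on $\mathcal D$ is equivalent to it. The rival model may have any graph, any disturbance distribution on $[r]^n$, and tables that are not regular.

## 3 IDENTIFIABILITY

Throughout this section $r\le m$ and the true tables $K$ are regular. The set $\mathcal D$ contains $\emptyset$, satisfies the pair condition, and has no experiment of size greater than $k$. We fix a rival $(K',p')$ that agrees with $(K,p)$ on $\mathcal D$, and show that the two are equivalent when $n$ is large and $p$ lies outside a null set.

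The proof has seven steps. Steps 1 and 2 bring the models into a common form, and Step 3 supplies two algebraic lemmas. Steps 4 and 5 show that the rival's tables contain few independent parameters. Step 6 shows that a wrong rival would need many. Step 7 deals with the first few variables.

We count parameters by transcendence degree. Let $\mathbb F$ be the field generated by the entries of the true tables. A vector is *generic over* a field if its entries are algebraically independent over that field, and *generic* if this holds over $\mathbb F$. For almost every $p$, all entries but one form a generic vector. Multiplying $p$ and $p'$ by a number transcendental over $\mathbb F(p)$ preserves their agreement, so we may assume that $p$ is generic. Then any linearly independent linear forms in $p$ with coefficients in $\mathbb F$ make up a generic vector.

All fields below are finitely generated subfields of $\mathbb C$. Write $\operatorname{td}(Z\mid F)$ for the transcendence degree of $F(Z)$ over $F$. It does not increase when $F$ grows, and it obeys the chain rule $\operatorname{td}(Y,Z\mid F)=\operatorname{td}(Y\mid F)+\operatorname{td}(Z\mid F(Y))$. We use three standard facts.

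**(T1)** If $y$ has $N$ entries and solves a linear system of rank $\rho$ over $F(Z)$, then $\operatorname{td}(y\mid F(Z))\le N-\rho$. If $y$ is also generic over $F$, then $\rho\le\operatorname{td}(Z\mid F)$.

**(T2)** Every tuple $Z$ has an *independent copy* $Z^*$ over $F$. It satisfies exactly the same polynomial equations over $F$, and $\operatorname{td}(Z,Z^*\mid F)=2\operatorname{td}(Z\mid F)$.

**(T3)** If $F_1$ and $F_2$ are algebraically independent extensions of $\mathbb F$, then

$$\operatorname{td}(Z_1\mid\mathbb F)-\operatorname{td}(Z_1\mid F_2(Z_2))\le\operatorname{td}(Z_1\mid F_1)+\operatorname{td}(Z_2\mid F_2).$$

For (T3), rewrite the left side as $\operatorname{td}(F_2,Z_2\mid\mathbb F)-\operatorname{td}(F_2,Z_2\mid\mathbb F(Z_1))$. The subtracted term is at least $\operatorname{td}(F_2\mid F_1(Z_1))\ge\operatorname{td}(F_2\mid\mathbb F)-\operatorname{td}(Z_1\mid F_1)$.

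The analogy between transcendence degree and entropy is well known (Matúš, 2024), and we use copies in the manner of Zhang and Yeung (1998). Comparing a generic point with an arbitrary rival is familiar from rigidity theory (Connelly, 2005).

**Step 1: A common causal order.** Number the variables in a causal order of the rival. Suppose that $X_n$ has children in the true model, and let $X_j$ be the first of them in a true causal order. Choose $I\in\mathcal D$ containing $n$ but not $j$. In this experiment, the joint probability of $X_j$ and its true predecessors is a row of a table of $X_j$ applied to a generic vector, and this vector does not depend on $x_n$. According to the rival, the probability does not depend on $x_n$. By genericity neither does the row, a contradiction.

Thus $X_n$ has no children in either model. Removing it and repeating shows that the numbering is a causal order for both.

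**Step 2: Labels and square tables.** Say that $v$ has the *label* $G(v)$ if $K(v)=K'(v)G(v)$. A label exists exactly when the column space of $K'(v)$ contains that of $K(v)$. As $K(v)$ has rank $r$, the label is then unique and invertible, with unit column sums.

Put $d=kr$. Every inner node $v$ of level $j>d$ has a label. Indeed, the experiments omitting $j$ cover $[j-1]$, so $r$ of them have distinct intersections with $[j-1]$. For each of these, summing out the later variables in (1) gives $K(v)\mu_I=K'(v)\mu_I'$, where

$$\mu_I=(f_{I,v}\otimes \mathrm{Id}\otimes\mathbf 1\otimes\dots\otimes\mathbf 1)\,p.\tag{3}$$

The $f_{I,v}$ are linearly independent, so the $r$ vectors $\mu_I$ are jointly generic and form a basis. The inclusion of column spaces follows.

Call a node *uniform* if all inner nodes of its subtree, including itself, have labels that depend only on their level. Our goal is to show that the root is uniform. In Steps 3–6 we prove that an arbitrary node $w$ of level $d+1$ is uniform.

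Restrict each variable after $X_d$ to some $r$ of its values. Any two nodes of equal level below $w$ survive a common restriction, so it suffices to prove uniformity for each restriction. By regularity, the remaining rows of $K(v)$ satisfy $\sum_a c_aK_a(v)=\mathbf 1$ with nonzero $c_a\in\mathbb F$. Multiply row $a$ of both $K(v)$ and $K'(v)$ by $c_a$. This preserves the labels and multiplies both sides of $P_I(x)=P'_I(x)$ by the same factor.

Until the end of Step 6 we work in the resulting $r$-ary tree with root $w$. In it, the tables of both models are invertible $r\times r$ matrices with unit column sums. Their entries may be negative, and positivity will not be used.

**Step 3: Two lemmas on arrays.** An *array* $W$ of height $h$ assigns an invertible complex $r\times r$ table with unit column sums to each inner node of the $r$-ary tree of height $h$. Its *matrix* $T_W$ has one row per leaf, namely the tensor product of the table rows along the path to that leaf. If $W_0$ is the root table and $T_1,\dots,T_r$ are the matrices of the subarrays, then

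$$T_W=\operatorname{diag}(T_1,\dots,T_r)\,(W_0\otimes\mathrm{Id}).\tag{4}$$

Hence $T_W$ is invertible.

**Lemma 1** *Let $W,W'$ be arrays of equal height and $\rho=\operatorname{rank}(T_W-T_{W'})$. Then (a) at most $r\rho$ leaves lie below a node at which $W$ and $W'$ differ, and (b) $\operatorname{td}(W\mid\mathbb Q(W'))\le6r\rho$.*

*Proof.* (a) If the root tables agree, then by (4) the rank is the sum of the ranks for the subarrays, and we use induction. If they differ, some row $a$ of $W_0$ is not proportional to row $a$ of $W_0'$, because the unit column sums fix the scales of the rows. Choose a vector $z$ annihilated by the second row but not the first. The $a$th block row of $T_W-T_{W'}$, multiplied by $z\otimes\mathrm{Id}$, is a nonzero multiple of $T_a$. So $\rho\ge r^{h-1}$, as required.

(b) By (a), the arrays differ at no more than $\rho r^{1-g}$ nodes of height $g$. The differing tables of height at least two therefore have at most $2r\rho$ entries in total. Adjoin these entries to $\mathbb Q(W')$ to obtain $F$. Now $T_W=BU$, where $B$ is the block diagonal matrix of the tables of height one and $U$ is invertible with entries in $F$.

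The matrix $B-T_{W'}U^{-1}$ has rank $\rho$, so an independent copy $B^*$ over $F$ satisfies $\operatorname{rank}(B-B^*)\le2\rho$. A block of rank $s$ is a product of an $r\times s$ and an $s\times r$ matrix. Thus $\operatorname{td}(B\mid F)=\operatorname{td}(B\mid F(B^*))\le4r\rho$. ∎

The next lemma says that the action of an array on one generic vector reveals a fixed fraction of its parameters, whatever its height.

**Lemma 2** *Let $F\subseteq L$, let $W$ be an array, and let $y,z$ be vectors with $y$ generic over $F$. If $y$ and $T_W^{-1}y+z$ have entries in $L$, then*

$$\operatorname{td}(W\mid F)\le13r\Delta,\qquad\text{where }\Delta=\operatorname{td}(W,z\mid F)-\operatorname{td}(W,z\mid L).$$

*Proof.* Let $Z^*=(W^*,z^*)$ be an independent copy of $Z=(W,z)$ over $L$. Then $(T_W^{-1}-T_{W^*}^{-1})y=z^*-z$. This system has rank $\rho=\operatorname{rank}(T_W-T_{W^*})$. If $y$ has $N$ entries, the chain rule and (T1) give

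$$N+2\operatorname{td}(Z\mid L)\le\operatorname{td}(y,Z,Z^*\mid F)\le2\operatorname{td}(Z\mid F)+N-\rho.$$

So $\rho\le2\Delta$, and Lemma 1(b) yields $\operatorname{td}(W\mid L)=\operatorname{td}(W\mid L(W^*))\le12r\Delta$. Finally, $\operatorname{td}(W\mid F)-\operatorname{td}(W\mid L)\le\Delta$ by the chain rule. ∎

**Step 4: The data nearly determine the rival.** For each level $i>d$, fix a family $\mathcal D_i\subseteq\mathcal D$ of at most $k$ experiments whose intersection is $\{i\}$. To obtain it, take one experiment containing $i$ and, for each of its other members, an experiment that contains $i$ and omits that member. Let $N_i$ be the union of $\mathcal D_i$, so that $|N_i|\le k^2$.

Let $v$ have level $i$ and let $I\in\mathcal D_i$. A *slice* $\sigma$ of $I$ at $v$ consists of the leaves below $v$ with given values on $I\cap\{i,\dots,n\}$. It *passes through* $va$ if it gives $X_i$ the value $a$. Call the variables after $X_i$ and outside $I$ *free*. Their tables along the slice form an array in each model, with matrices $T_\sigma$ and $T'_\sigma$.

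Let $\nu=\nu_{v,I}$ be obtained from $p$ by applying $f_{I,v}$ to the first $i-1$ indices and summing over the remaining indices in $I$. Define $\nu'$ likewise in the rival. By (1),

$$T_\sigma\nu=\big(P_I(x)\big)_{x\in\sigma}=T'_\sigma\nu'\qquad\text{for every slice $\sigma$ of $I$ at $v$.}\tag{5}$$

The vectors $\nu$ and $\nu'$ are the same for all these slices.

At most $S=kr^{k-1}$ slices of experiments in $\mathcal D_i$ pass through a given child $va$. They *cover* its subtree: for any leaf below $va$ and any table on the path from $va$ to that leaf, one slice contains both. This holds because every later variable is free in some $I\in\mathcal D_i$.

Call a set $A$ of levels *spread* if $i\notin N_j$ for all $i<j$ in $A$. Given $A$ and a node $u$, let $F_u$ be generated over $\mathbb F$ by the values $P_I(x)$, where $x$ lies below $u$ and $I\in\mathcal D_j$ for some $j\in A$ with $j\ge\operatorname{level}(u)$. For $v$ of level $i$ and $I\in\mathcal D_i$ we have

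$$i\notin N_j\text{ for all }j\in A,\ j>i\quad\Longrightarrow\quad\nu_{v,I}\text{ is generic over }F_{va}.\tag{6}$$

Indeed, the generators of $F_{va}$ are then linear forms with the factor $K_a(v)$ at index $i$. The entries of $\nu_{v,I}$ are independent linear forms with the factor $\mathbf 1$ there.

Let $K'_u$ denote the rival's tables in the subtree of $u$, and put $\alpha_u=\operatorname{td}(K'_u\mid F_u)$. Let $s_u$ count the leaves lying below a node of this subtree at which $K'\ne K$. Set $\theta=1-1/(26rS)$.

**Lemma 3** *If $A$ is spread and has $t$ elements $j\ge\operatorname{level}(u)$, then $\alpha_u\le2r^2\theta^ts_u$.*

*Proof.* Every inner node satisfies $\alpha_v\le\operatorname{td}(K'(v)\mid\mathbb F)+\sum_a\alpha_{va}$. We claim that if its level $i$ is in $A$, then

$$\alpha_v\le\operatorname{td}(K'(v)\mid\mathbb F)+\theta\sum_a\alpha_{va}.\tag{7}$$

Choose $b$ minimizing $\alpha_{vb}$ and put $L=F_v(K'_{vb})$. Applying (5) to a slice through $vb$ shows that $\nu$ and $\nu'$ have entries in $L$, for each $I\in\mathcal D_i$.

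Let $a\ne b$. By the covering property, the rival's array $W$ on some slice $\sigma$ through $va$ has $\operatorname{td}(W\mid F_{va})\ge\alpha_{va}/S$. By (6), Lemma 2 applies with $F=F_{va}$, $y=T_\sigma\nu$ and $z=0$. So passing from $F_{va}$ to $L$ lowers the transcendence degree of $W$, and hence of $K'_{va}$, by at least $\alpha_{va}/(13rS)$. The children $a\neq b$ carry at least half of $\sum_a\alpha_{va}$, which proves (7).

The term $\operatorname{td}(K'(v)\mid\mathbb F)$ is at most $r^2$, and it vanishes when $K'(v)=K(v)$. In the subtree of $u$, at most $s_ur^{-g}$ nodes of height $g$ have $K'\ne K$. At least $t-g$ levels of $A$ lie above each of them in this subtree. Unrolling the recursion gives

$$\alpha_u\le r^2s_u\sum_{g\ge1}r^{-g}\theta^{t-g}\le2r^2\theta^ts_u.\qquad∎$$

**Step 5: The rival has few parameters.** Lemma 3 still allows the rival's tables to depend on the data in a complicated way. We rule this out by using the fact that sibling subtrees see independent data.

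**Lemma 4** *For every $\varepsilon>0$, if $n$ is large enough in terms of $r,k,\varepsilon$, then $\operatorname{td}(K'_w\mid\mathbb F)\le\varepsilon r^n$.*

*Proof.* Fix $t$. By the sunflower lemma (Erdős and Rado, 1960), every sufficiently large family of sets of bounded size contains any prescribed number of sets whose pairwise intersections all equal one set $C$. At least $(n-d)/k^2$ of the sets $N_j$ are distinct, so the lemma applies to them. Define the *type* of $I\in\mathcal D_j$ to be $I\cap C$ together with the truth value of $\min(I\setminus C)=j$.

Discard the levels in $C$ and apply the pigeonhole principle. For large $n$ we obtain a set $A$ of $t+1$ levels, disjoint from $C$, such that $N_i\cap N_j=C$ for distinct $i,j\in A$, and the same types occur in every $\mathcal D_j$ with $j\in A$. This set is spread.

Let $i=\min A$, and let $v$ have level $i$ and height $h$. Put $\beta=3r^2\theta^tr^{h-1}$. By Lemma 3, $\alpha_{vb}\le\frac23\beta$ for every child. Let $W$ be the rival's array on a slice $\sigma$ of $I\in\mathcal D_i$ through $va$. We claim that

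$$\operatorname{td}(W\mid\mathbb F)\le13r^2\beta.\tag{8}$$

*Case 1: $I\setminus C$ contains some $l<i$.* Choose $b\ne a$. At index $l$, the entries of $\nu$ have the factor $\mathbf 1$, while all generators of $F_{va}$ and $F_{vb}$ have the same table row. At index $i$, these generators have the factors $K_a(v)$ and $K_b(v)$ respectively. So $F_{va}$ and $F_{vb}(\nu)$ are independent over $\mathbb F$.

By (5), $L=F_{vb}(\nu,K'_{vb})$ contains the entries of $\nu'$. Apply Lemma 2 with $F=\mathbb F$, $y=T_\sigma\nu$ and $z=0$. By (T3), $\Delta\le\alpha_{va}+\alpha_{vb}\le r\beta$, which gives (8).

*Case 2: $\min(I\setminus C)=i$.* Define $\pi_b$ as $\nu$, but with $K_b(v)$ in place of $\mathbf 1$ at index $i$, and define $\pi'_b$ likewise in the rival. Then $\nu=\sum_b\pi_b$ and $\nu'=\sum_b\pi'_b$.

For each $j\in A\setminus\{i\}$ choose $I_j\in\mathcal D_j$ of the same type as $I$. The $t$ sets $R_j=I_j\setminus C$ are disjoint sets of free variables of $I$. Each $I_j$ agrees with $I$ before $i$, omits $i$, and is contained in $I\cup R_j$.

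Let $\xi'$ be obtained from $p'$ by applying $f'_{I_j,vb}$ to the first $i$ indices and summing over the later indices in $I_j$. Fix values for those later variables. As in (5), the values $P_{I_j}(x)$ below $vb$ are then the image of $\xi'$ under an invertible matrix built from $K'_{vb}$. So $\xi'$ has entries in $F_{vb}(K'_{vb})$. The same is true of the sum of $\pi'_b$ over the indices in $R_j$, because this is a marginal of $\xi'$.

The tensors whose sums over each $R_j$ vanish form a subspace of relative dimension $\prod_j(1-r^{-|R_j|})\le\theta^t$. By (T1),

$$\operatorname{td}(K'_{vb},\pi'_b\mid F_{vb})\le\tfrac23\beta+\theta^tr^{h-1}\le\beta.$$

Let $F_1=F_{va}(\pi_a)$, and let $F_2$ be generated by the fields $F_{vb}(\pi_b)$ with $b\ne a$. These two fields are independent because the rows of $K(v)$ are. Apply Lemma 2 with $F=\mathbb F$ and

$$y=T_\sigma\sum_{b\ne a}\pi_b,\qquad z=(T'_\sigma)^{-1}T_\sigma\pi_a-\pi'_a,\qquad L=F_2(\pi'_b:b\ne a).$$

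Its hypothesis holds, since (5) gives $(T'_\sigma)^{-1}y+z=\sum_{b\ne a}\pi'_b$. By (T3),

$$\Delta\le\sum_b\operatorname{td}\big(K'_{vb},\pi'_b\mid F_{vb}(\pi_b)\big)\le r\beta,\tag{9}$$

and (8) follows again.

There are at most $r^{n-h}$ nodes of level $i$, with at most $rS$ slices each, and these slices cover all tables of later levels. As $i\le n-t$, the remaining tables have at most $2r^{n+1-t}$ entries. Hence

$$\operatorname{td}(K'_w\mid\mathbb F)\le(39r^4S\theta^t+2r^{1-t})\,r^n,$$

and it remains to choose $t$ large. ∎

**Step 6: A wrong rival has many parameters.** Call a node *critical* if it is not uniform but all its children are. If $v$ is critical and has level $i$, two of its child subtrees have different labels at some level $l$. Choose $I\in\mathcal D_i$ omitting $l$, and let $q$ be its number of free variables.

On a slice through a uniform child, $(T'_\sigma)^{-1}T_\sigma$ is the tensor product of that child's labels at the free levels. Let $\Gamma$ and $\tilde\Gamma$ be these products for the two children. They are the matrices of two arrays that differ at every node of one level. So (5) and Lemma 1(a) give

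$$(\Gamma-\tilde\Gamma)\,\nu_{v,I}=0,\qquad\operatorname{rank}(\Gamma-\tilde\Gamma)\ge r^{q-1}.\tag{10}$$

Choose $t_0$ with $2r^3S\theta^{t_0}<1$. Then choose $h_0\ge k^2t_0$ such that $r^{q-1}>2qr^2$ for all $q\ge h_0-k$. Build a spread set $A$ of size $t_0$ by repeatedly taking the largest level that lies in no $N_j$ with $j$ already chosen. Then $A$ lies among the last $h_0$ variables. Call a level *blocked* if it lies in $N_j$ for some $j\in A$. At most $h_0$ levels are blocked.

**Lemma 5** *Let $v$ be a non-uniform node of height greater than $h_0$. Then some child of $v$ is non-uniform. If the level of $v$ is not blocked, all its children are non-uniform.*

*Proof.* If $v$ were critical, the labels in (10) would have $2qr^2$ entries, and (T1) would give $r^{q-1}\le2qr^2$. This contradicts the choice of $h_0$.

Now suppose that the level of $v$ is not blocked and that $vb$ is uniform. Changing the rival's coordinates as in (2) affects neither its distributions nor uniformity, so we may assume $K'=K$ on the subtree of $vb$. Then (5) gives $\nu'=\nu$, and hence $(T'_\sigma-T_\sigma)\nu=0$ for each slice through any other child $va$. By (6) and (T1), $\operatorname{rank}(T'_\sigma-T_\sigma)\le\alpha_{va}$. The covering property and Lemmas 1(a) and 3 yield

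$$s_{va}\le Sr\,\alpha_{va}\le2r^3S\theta^{t_0}s_{va}.$$

So $s_{va}=0$ for every $a$, and $v$ is uniform, a contradiction. ∎

Suppose that $w$ is not uniform. By Lemma 5, at least $r^{n-d-2h_0}$ nodes of height $h_0$ are non-uniform. Choose a critical node $v$ in the subtree of each, with an experiment $I$ as in (10). Group these nodes by their level $i$, by $I$, and by their values on $I\cap[i-1]$. There are at most $h_0S$ groups.

Within a group, the vectors $f_{I,v}$ are distinct rows of the matrix of one array, tensored with fixed nonzero factors. They are linearly independent, so the $\nu_{v,I}$ are jointly generic. By (10), each of them satisfies a nontrivial linear equation over $\mathbb F(K'_w)$. Applying (T1) to the largest group gives

$$\operatorname{td}(K'_w\mid\mathbb F)\ge\frac{r^{-d-2h_0}}{h_0S}\,r^n.$$

The coefficient depends only on $r$ and $k$, so this contradicts Lemma 4 for large $n$. Thus every node of level $d+1$ is uniform.

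**Step 7: The first variables.** Return to the original $m$-ary tree and proceed upwards. Let $v$ have level $i\le d$ and uniform children. Equation (10) and the first paragraph of the proof of Lemma 5 do not involve the table at $v$. Applied to any two children, with their subtrees restricted as in Step 2, they show that all child subtrees have the same labels. Let $\Gamma$ be the tensor product of these labels.

Write $(f_{\emptyset,v}\otimes\mathrm{Id})p$ as an $r\times r^{n-i}$ matrix $M$, and define $M'$ likewise. The tables below $v$ have full column rank, so the passive data give

$$K'(v)M'=K(v)M\Gamma^{\mathsf T}.$$

Since $M$ is generic, it has rank $r$. Hence $v$ has a label and is uniform. By induction the root is uniform, which is the first half of (2). The passive data then give the second half.

Together, the seven steps prove the following.

**Theorem 1** *For all $r\ge2$ and $k\ge1$ there is an $n_0(r,k)$ with the following property. Let $m\ge r$ and $n\ge n_0(r,k)$. Let $\mathcal D$ consist of passive observation and of experiments on at most $k$ variables each, satisfying the pair condition. Then for every choice of regular tables and Lebesgue-almost every disturbance distribution, the model is identified by $\mathcal D$. In particular, its graph and all its interventional distributions are determined.*

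For $r=m$ the pair condition is also necessary in the worst case, and some bound on the size of the experiments is needed (Appendix A). The first model in the example of Section 1, written as $X_j=E_j$ for all $j$, has regular tables. So the null set cannot be removed.

## 4 LEARNING FROM SINGLE-VARIABLE EXPERIMENTS

The sunflower lemma makes $n_0$ very large. For $\mathcal D=\{\emptyset,\{1\},\dots,\{n\}\}$ we can avoid it, and in the binary case we can compute the model directly.

**General alphabets.** Here $d=r$, $S=1$ and $\theta=1-1/(26r)$. The set $A$ of all levels after $d$ is spread. Work below $w$ as in Step 2, and let $h=n-r$ be its height. For a node $u$ put $H_u=(T'_u)^{-1}T_u$, where $T_u$ and $T'_u$ are the matrices of its subtree in the two models. Let $\rho_v=\max_{a,b}\operatorname{rank}(H_{va}-H_{vb})$.

By (4), $H_v-G(v)\otimes H_{vb}$ has rank at most $r\rho_v$ for every $b$. Let $\delta_v$ be the least rank of the difference between $H_v$ and a tensor product of labels, one for each level. Then

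$$\delta_v\le r\rho_v+r\min_b\delta_{vb}\le r\rho_v+\sum_b\delta_{vb},$$

so $\delta_w\le r\sum_v\rho_v$. Change the rival's coordinates so that the best product at $w$ is the identity. This leaves every $\rho_v$ unchanged, and Lemma 1(a) gives $s_w\le r^2\sum_v\rho_v$.

Let $\tau$ be the transcendence degree over $\mathbb F$ of the rival's tables strictly below $w$. The vectors $\nu_{v,\{i\}}$ of one level are jointly generic, so (5) and (T1) bound the sum of $\rho_v$ over that level by $\tau$. Thus $s_w\le r^2h\tau$.

Now apply Lemma 2 at $v=w$ with the choices made at the end of Case 2. The passive data give $\pi'_b=H_{wb}\pi_b$. So the first inequality of (9) and Lemma 3 yield $\Delta\le\sum_b\alpha_{wb}\le2r^2\theta^{h-1}s_w$. Summing over the $r$ children gives $\tau\le26r^4\theta^{h-1}s_w$, and therefore

$$s_w\le26r^6h\,\theta^{h-1}s_w.$$

For $h\ge390\,r\log_2r$ the coefficient is at most $10400\,r^{-14.6}\log_2r<1$. Then $s_w=0$, so $w$ is uniform, and Step 7 completes the argument.

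**Binary variables.** Let $m=r=2$, with values $0$ and $1$. By the argument of Step 1, a causal order can be found by repeatedly removing a variable whose value has no effect on the others when it is randomized.

For $v$ of level $i$, let $y_{aa}$ list the values of $P_\emptyset$ below $va$, and let $y_{a,1-a}$ list those of $P_{\{i\}}-P_\emptyset$. This subtraction is the familiar way of obtaining the effect of a binary treatment on the treated (see Shpitser and Pearl, 2009). By (1), $y_{ab}=T_{va}\pi_b$ for all $a,b$, where $\pi_b=(f_{\emptyset,vb}\otimes\mathrm{Id})p$.

---

**Algorithm 1** Reconstruction of a binary model.

For $i=n,\dots,1$ and each node $v$ of level $i$:

1. Compute $\hat T_{va}^{-1}y_{ab}$ for $a,b\in\{0,1\}$, using the current tables $\hat K$ in the subtree of $va$.
2. For each $l>i$, let $M_l(a)$ be the $2\times2$ matrix whose column $b$ is the marginal of this tensor on index $l$.
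3. For each $l>i$, multiply every table of level $l$ in the subtree of $v1$ on the right by $M_l(1)M_l(0)^{-1}$.
4. Set $\hat K(v)=\mathrm{Id}$.

Return $\hat K$ and $\hat p=\hat T^{-1}P_\emptyset$, where $\hat T$ is the matrix of the whole tree.

---

Suppose inductively that $K=\hat K\gamma_l(a)$ at level $l$ of the subtree of $va$. Then $M_l(a)=\gamma_l(a)Q_l$, where

$$Q_l=\big(P(X_{<i}=v,\,X_i=b,\,E_l=e)\big)_{e,b}.$$

This matrix is invertible when $X_i$ and $E_l$ are dependent given $X_{<i}=v$, which holds for generic $p$. The update therefore replaces $\gamma_l(1)$ by $\gamma_l(0)$, and the induction continues. The output satisfies (2). It may have negative entries, but substituting it in (1) gives every interventional distribution correctly. By (4), a node of height $h$ costs $O(h2^h)$ operations.

The same calculation proves uniqueness. For any rival, the argument of Step 2 with the experiments $\emptyset$ and $\{1\}$ gives labels at all levels after the first. If both children of $v$ are uniform, their labels satisfy $\gamma_l(0)Q_l=Q'_l=\gamma_l(1)Q_l$, so they coincide. The root has a label as in Step 7.

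**Theorem 2** *For passive observation and all single-variable experiments, the conclusion of Theorem 1 holds whenever $n\ge400\,r\log_2r$. If $m=r=2$, it holds for every $n\ge2$, and Algorithm 1 recovers the model up to (2) from the $(n+1)2^n$ input probabilities in $O(n^22^n)$ arithmetic operations.*

For $m=r$ and $3\le n\le r$ the conclusion is false (Appendix A), so the first bound is optimal up to a factor $O(\log r)$. In particular, a larger system can be identified where a smaller one cannot. The later variables reveal information about the disturbances of the earlier ones.

## 5 LARGER DISTURBANCES

Now let $r>m$, and consider any graph that contains the path $X_1\to\dots\to X_n$. We keep the tables fixed and perturb $p$ by a tensor $\delta$ supported on $[m+1]^n$. Only the first $m+1$ columns of each table act on $\delta$, and in this section $K(v)$ denotes those columns.

For almost all tables, the kernel of each $K(v)$ is spanned by one vector $z(v)$, and $z(v1),\dots,z(vm)$ are linearly independent for each $v$ of height at least two. To see this, note that these requirements say that certain polynomials do not vanish. They can be met because every nonzero vector with sum zero spans the kernel of some matrix with unit column sums. Such vectors fill a space of dimension $m$, and the edges of the path allow siblings to have unrelated tables.

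Let $v$ have level $i$. Call a tensor with indices $i,\dots,n$ *invisible at $v$* if it is annihilated by the product $\psi_i\otimes\dots\otimes\psi_n$ from (1), for every experiment and every leaf below $v$. We claim that every such tensor $\delta$ satisfies

$$(K(v)\otimes\mathrm{Id})\,\delta=0.\tag{11}$$

At height one this is immediate. At greater heights, put $\delta_a=(K_a(v)\otimes\mathrm{Id})\delta$. The experiments omitting $i$ show that $\delta_a$ is invisible at $va$. By induction, $\delta_a=z(va)\otimes\omega_a$ for some $\omega_a$. The experiments containing $i$ show that $\sum_a\delta_a$ is invisible at every child. By induction this sum has each $z(vb)$ as its first factor, so it is zero. The independence of the $z(va)$ now forces every $\omega_a$ to vanish, proving (11).

At the root, (11) shows that the perturbations invisible to *all* experiments form a space of codimension at least $m(m+1)^{n-1}$. A nonempty set $\mathcal D$ of experiments imposes at most $|\mathcal D|m^n$ linear conditions. If this number is smaller than the codimension, some $\delta$ is invisible to $\mathcal D$ but visible to another experiment. Its entries sum to zero, since it is invisible to at least one experiment. So $p+\varepsilon\delta$ is a distribution when $p$ is strictly positive and $\varepsilon$ is small.

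**Theorem 3** *Let $r>m$, and let the graph contain a directed path through all $n$ variables. For almost all tables and every strictly positive disturbance distribution, any set of experiments that determines all interventional distributions has at least $(1+1/m)^{n-1}$ members. This remains true when the graph and the tables are known.*

For $\kappa\le1/2$, at most $2^{nH(\kappa)}$ experiments have size at most $\kappa n$, where $H$ is the binary entropy. Some experiment must therefore involve a constant fraction of the variables. For binary variables on such a graph, binary disturbances generically require only $n$ single-variable experiments and passive data. Ternary disturbances require at least $1.5^{n-1}$ experiments, and for large $n$ one of them must involve more than $0.14n$ variables.

## 6 CONCLUSION

In large discrete systems, the pair condition for small experiments does not depend on linearity, additivity or the noisy-OR form. It generically identifies every model with regular tables whose disturbances have no more states than its variables, and this bound on the number of states cannot be raised.

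The generality has a price. The noisy-OR theorem of Hyttinen et al. (2011) holds for every $n$ and every disturbance distribution. Theorem 1 needs large $n$ and excludes a null set, which may contain structured distributions such as those with independent disturbances. Our results also concern exact distributions only. It remains open (i) to describe the exceptional set, (ii) to find the least $n_0(r,k)$, (iii) to give efficient estimators and sample bounds for sparse graphs, and (iv) to allow feedback.

### References

Allman, E. S., Rhodes, J. A., Stanghellini, E., and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 3(2):189–205.

Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry*, 33:549–563.

Eberhardt, F. (2013). Experimental indistinguishability of causal structures. *Philosophy of Science*, 80(5):684–696.

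Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90.

Gordon, S. L., Mazaheri, B., Rabani, Y., and Schulman, L. J. (2023). Causal inference despite limited global confounding via mixture models. In *CLeaR 2023*.

Hou, X., Park, K., and Li, H. (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2011). Noisy-OR models with latent confounding. In *UAI 2011*. arXiv:1202.3735.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439.

Kekić, A., Garrido Mejia, S. H., and Schölkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. In *ICML 2025*.

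Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101(2):423–437.

Lee, S., Correa, J. D., and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. In *UAI 2019*.

Matúš, F. (2024). Algebraic matroids are almost entropic. *Proceedings of the American Mathematical Society*, 152:1–6.

Nasr-Esfahany, A., Alizadeh, M., and Shah, D. (2023). Counterfactual identifiability of bijective causal models. In *ICML 2023*.

Saengkyongam, S. and Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI 2020*.

Shpitser, I. and Pearl, J. (2009). Effects of treatment on the treated: Identification and generalization. In *UAI 2009*.

Zhang, Z. and Yeung, R. W. (1998). On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4):1440–1452.

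## A NECESSITY OF THE CONDITIONS

Let $r=m$. Let the tables be regular, and let both the tables and $p$ be strictly positive, so that the small perturbations below are valid models.

**The pair condition.** Suppose that no experiment contains 1 and omits 2. Take a model in which $X_1$ and $X_2$ have no parents. Choose a distribution $z$ different from that of $E_2$. Put $G(1)=(1-\varepsilon)\mathrm{Id}+\varepsilon z\mathbf 1$, and $G(a)=\mathrm{Id}$ for $a\ne1$. Replace the tables of $X_2$ by $K(a)G(a)^{-1}$, and define $p'$ by

$$(K_a(\emptyset)\otimes\mathrm{Id})\,p'=(G(a)\otimes\mathrm{Id})(K_a(\emptyset)\otimes\mathrm{Id})\,p\qquad\text{for all }a.$$

This determines $p'$, since the root table $K(\emptyset)$ is invertible. In experiments omitting both 1 and 2, the matrices $G(a)$ cancel. Experiments containing 2 see only the sum of $p$ over its second index, which is unchanged.

The only distribution fixed by $G(1)$ is $z$. For small $\varepsilon>0$, the new distribution of $X_2$ therefore depends on the value assigned to $X_1$. Thus neither the graph nor the interventional distributions are identified.

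**Large experiments and small systems.** Suppose that at most $r$ members of $\mathcal D$ omit $n$, and that some $J\subseteq[n-1]$ is not in $\mathcal D$. Fix a node $v^\circ$ of level $n$. By linear independence there is a $\delta$ with $f_{J,v^\circ}\delta=1$ and $f_{I,v^\circ}\delta=0$ for all other $I\subseteq[n-1]$. Put $p'=p+\varepsilon\,\delta\otimes z$, where $z\ne0$ has sum zero.

For almost every $p$ and each $v$ of level $n$, the vectors $\mu_I$ of (3) with $n\notin I\in\mathcal D$ are linearly independent. Complete them to a basis. Let $G(v)$ send each $\mu_I$ to $\mu'_I$ and fix the added basis vectors. This matrix has unit column sums and is close to the identity. With $K'(v)=K(v)G(v)^{-1}$ at level $n$, the new model agrees with the old one on $\mathcal D$. But $G(v^\circ)=\mathrm{Id}$, so $P_J$ changes below $v^\circ$ by $\varepsilon K(v^\circ)z\ne0$.

This applies to passive data with all single-variable experiments when $3\le n\le r$. For every $n\ge3$ it also applies to passive data with all experiments on $n-1$ variables, although these satisfy the pair condition.
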